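# A Discontinuity at Zero Margin in Full Bayesian Cubic RBF Networks with Two Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical prior of Andrieu, de Freitas and Doucet draws radial basis centres from the bounding box of the inputs, enlarged by a margin $\iota$. We ask whether the posterior is robust to this margin. We show that it is not, for cubic basis functions, two inputs uniform on a square, one output with Gaussian noise, and any analytic target that is not biharmonic. For every fixed $\iota>0$, a posterior draw given $N$ observations has $O(\log^3N)$ neurons and mean square training error $O(N^{-1}\log^4N)$. For $\iota=0$, both quantities are larger by a power of $N$. The main tool is a lower bound for networks that are centred in the square and observed only at finitely many points. It requires neither separated centres nor bounded amplitudes. We also prove that $k$ free centres in the square have exact $L^2$ approximation order $k^{-5/2}$.

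## 1 Introduction

Holmes and Mallick (1998) treated the number and positions of the centres of a radial basis function (RBF) network as random [1]. Andrieu, de Freitas and Doucet (2000) added a hierarchical prior and reported robustness to its specification, using cubic basis functions on a problem with two inputs [2]. Contraction rates have since been proved for related priors, including random-knot splines and ReLU networks [3,4,5]. The prior in [2] contains a parameter $\iota$ that lets centres leave the range of the data. It is presented as optional, and the robustness experiment does not vary it.

There is reason to suspect that it matters. In the plane, $|x|^3$ is a multiple of the fundamental solution of the nonlocal operator $(-\Delta)^{5/2}$. Dipierro, Savin and Valdinoci (2017) showed that exterior data for a fractional Laplacian can imitate any smooth function locally [6]. Fornberg et al. (2002) examined numerically the effect of moving RBF centres outside the domain [7].

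The difficulty is to show that centres inside the domain cannot do as well. DeVore and Ron (2010) gave upper bounds for free centres in the whole space [8], and Johnson (2001) analysed the boundary effect for surface spline interpolation [9]. Wenzel (2026) proved saturation for Sobolev kernels, under a rate hypothesis on all quasi-uniform sequences of centres [10]. The lower bounds of Mao and Xu (2025) for ReLU$^k$ networks degenerate when neurons collide [11]. Bounds of these kinds cannot control a posterior that allows tight clusters with enormous amplitudes.

We make two contributions for the planar cubic network. The first is a pair of lower bounds that hold for all configurations and amplitudes, one of exact order in $L^2$ and one that uses only sampled values. The second is a proof that, for analytic non-biharmonic targets, the posterior of [2] behaves differently at $\iota=0$ than at any fixed $\iota>0$. The proofs are in the appendices.

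## 2 Problem statement

Let $Q=[-1,1]^2$, with perimeter $\partial Q$. We observe

$$y_t=f(x_t)+n_t,\qquad t=1,\dots,N,\tag{1}$$

where the $x_t$ are uniform on $Q$, the $n_t$ are $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, and all are independent. Throughout, $f$ is real analytic in a neighbourhood of $Q$. A network is a function

$$g(x)=\ell(x)+\sum_{j=1}^k a_j|x-\mu_j|^3,\qquad \ell\text{ affine}.\tag{2}$$

Its linear coefficients form a vector $\alpha\in\mathbb R^{k+3}$, and its values at the inputs are $\mathbf D\alpha$, where $\mathbf D$ is the design matrix. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$, $\sigma_0$ and the prior, but not on $N$ or $k$.

## 3 Bayesian model and aims

We use the prior of [2], with fixed hyper-parameters. Let $\Omega$ be the bounding box of the inputs, extended at both ends of each coordinate by $\iota$ times the range of that coordinate.

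- $\Lambda\sim\mathcal Ga(1/2+\varepsilon_1,\varepsilon_2)$ with $\varepsilon_1,\varepsilon_2>0$. Given $\Lambda$, the order $k$ is Poisson, conditioned on $k\le N-3$.
- The centres are independent and uniform on $\Omega$.
- $\delta^2\sim\mathcal{IG}(\alpha_{\delta^2},\beta_{\delta^2})$ with positive parameters, and $\alpha\sim\mathcal N(0,\sigma^2\delta^2\mathbf I)$ given the other variables.
- $\sigma^2$ has a proper inverse-Gamma prior or Jeffreys' prior. In both cases $\sigma$ has a positive continuous density bounded by $C/\sigma$.

### 3.1 Estimation and inference aims

We study the order $k$ of a posterior draw $g$, together with its training, test and clipped test errors:

$$\mathcal R_N=\frac1N\sum_t(g-f)^2(x_t),\qquad \mathcal R=\frac14\int_Q(g-f)^2,\qquad \bar{\mathcal R}=\frac14\int_Q\min\{(g-f)^2,1\}.$$

A property holds *a posteriori* if its posterior probability tends to one in probability under (1).

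### 3.2 Integration of the nuisance parameters

Let $A$ be an event determined by $(k,\mu,\delta,\alpha/\sigma)$, with prior probability $\Pi(A)$. Let $m_A(\mathbf y)$ be the integral of the likelihood over $A$ against the full prior. Under the model, $\mathbf y/\sigma$ is independent of $\sigma$. Integrating over $\sigma$ first gives

$$\int_{a\le|\mathbf y|\le b}m_A(\mathbf y)\,d\mathbf y\le C\log(b/a)\,\Pi(A).\tag{3}$$

In particular, the posterior is almost surely proper. Conjugacy also gives

$$\mathbf D\alpha\mid k,\mu,\delta,\sigma,\mathbf y\ \sim\ \mathcal N(\mathbf S\mathbf y,\sigma^2\mathbf S),\qquad \mathbf S=\mathbf D(\mathbf D'\mathbf D+\delta^{-2}\mathbf I)^{-1}\mathbf D'.\tag{4}$$

## 4 Convergence theorems

**Theorem 1** *In the setting of Sections 2 and 3, suppose that $\Delta^2f\not\equiv0$ on $Q$.*

*(a) For every fixed $\iota>0$, a posteriori,*

$$k\le C\log^3N,\qquad \mathcal R_N+\bar{\mathcal R}\le CN^{-1}\log^4N.$$

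*(b) For $\iota=0$ there is $\gamma>0$ such that, a posteriori,*

$$k\ge N^\gamma,\qquad \mathcal R_N\ge N^{-1+\gamma},\qquad \mathcal R\ge cN^{-5/6}\log^{-5}N,$$

*while $k\le CN^{1/6}\log N$ and $\mathcal R_N+\bar{\mathcal R}\le CN^{-5/6}\log^2N$.*

**Proof.** See Appendix C. ∎

The result rests on two deterministic theorems.

**Theorem 2** *Let $f$ be real analytic near $Q$.*

*(a) Fix a closed square $J$ disjoint from $Q$. For each $n\ge1$, some network with at most $Cn^2$ centres, all in $J$, has $|\alpha|\le e^{Cn}$ and $\sup_Q|g-f|\le Ce^{-cn}$. The constants depend on $J$.*

*(b) If $f$ is not affine on $Q$, then for all $k\ge1$,*

$$ck^{-5/2}\le\inf_g\|g-f\|_{L^2(Q)}\le Ck^{-5/2},$$

*where the infimum is over all networks with at most $k$ centres, all in $Q$. The upper bound is attained with centres in $(1-ck^{-9/10})Q$ and $|\alpha|\le Ck^2$.*

**Proof.** See Appendices A and B.2. ∎

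A subset of $Q$ is *$\eta$-dense* if every point of $Q$ is within $\eta$ of it.

**Theorem 3** *Let $f$ be real analytic near $Q$, with $\Delta^2f\not\equiv0$ on $Q$. There is $B>0$ such that, for all large $K$, no network with at most $K$ centres, all in $Q$, satisfies $|g-f|\le K^{-B}$ on a $K^{-B}$-dense subset of $Q$.*

**Proof.** See Appendix B.3. ∎

Theorem 3 does not follow from Theorem 2(b), because a network may be huge between the sample points.

**Corollary 1** *Under the assumptions of Theorem 1, if $\iota>0$ then a posteriori some centre lies outside $Q$.*

## 5 Demonstration: robot arm mapping

The first coordinate of the robot arm mapping in [2] is $f=2\cos x_1+1.3\cos(x_1+x_2)$. It is entire, and

$$\Delta^2f=2\cos x_1+5.2\cos(x_1+x_2)\not\equiv0.$$

The second coordinate is the same with sines. Theorem 1 therefore applies to either coordinate when the joint angles are uniform on $Q$. A margin of one per cent gives the parametric training error up to logarithms, whereas zero margin loses a power of $N$. This holds for every fixed value of $\beta_{\delta^2}$, the hyper-parameter varied in [2]. The statement is asymptotic, and we make no claim about the benchmark sample of 200 points.

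## 6 Conclusions

For planar cubic networks and analytic non-biharmonic targets, the margin decides whether the posterior uses polylogarithmically or polynomially many neurons. The hierarchical prior plays a direct part in the proof. Our exterior networks may have amplitudes polynomial in $N$, and the heavy tail of $\delta^2$ makes these affordable.

The constant $\gamma$ is not explicit, and we have not shown that it can approach $1/6$. Our upper bounds on test error concern the clipped loss, while the lower bound with exponent $5/6$ concerns the unclipped loss. The like-for-like separation is thus the one in $k$ and $\mathcal R_N$. We have not treated the posterior mean or other input dimensions.

## Appendix A: Construction of the networks

Identify the plane with $\mathbb C$. For $|v|<|x|$, the binomial series gives

$$|x-v|^3=|x|^3\sum_{p,q\ge0}b_pb_q(v/x)^p(\bar v/\bar x)^q,\qquad b_p=(-1)^p\tbinom{3/2}{p},\quad |b_p|\ge c(1+p)^{-5/2}.\tag{5}$$

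The use of inversion to turn such potentials into polynomials goes back to Riesz [12]. Holomorphic extension always refers to complexifying the real coordinates.

### A.1 Exterior centres

Move the origin to the centre of $J$. By the Bernstein–Walsh–Siciak theorem, a function analytic near a compact subset of $\mathbb R^2$ is within $Ce^{-cn}$, on that set, of a polynomial of degree $n$ [13]. Apply this to $|u|^3f(1/u)$ on $\{1/x:x\in Q\}$, obtaining $P_n=\sum c_{pq}u^p\bar u^q$. These polynomials are bounded on a fixed disc, so $|c_{pq}|\le C^n$. Set

$$\mathcal Ah=\sum_{p+q\le n}\frac{c_{pq}\,\partial^p\bar\partial^qh(0)}{p!\,q!\,b_pb_q},\qquad h_x(v)=|x-v|^3.$$

By (5), $\mathcal Ah_x=|x|^3P_n(1/x)=f(x)+O(e^{-cn})$ on $Q$.

The $h_x$ are holomorphic and uniformly bounded on a fixed bidisc. Let $I$ be tensor Lagrange interpolation at $(n'+1)^2$ equispaced nodes in $[-r,r]^2\subset J$. On the bidisc of radius $r$, its cardinal polynomials have total modulus at most $C_0^{n'}$, with $C_0$ independent of $r$. Fix $r$ small. Subtracting the Taylor polynomial of degree $n'$ shows that $|h_x-Ih_x|\le C2^{-n'}$ on this bidisc.

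Cauchy's estimates bound $|\mathcal Ah|$ by $C^n$ times the supremum of $|h|$ on the same bidisc. Taking $n'$ to be a large multiple of $n$, the network $g(x)=\operatorname{Re}\mathcal AIh_x$ proves Theorem 2(a). ∎

### A.2 Interior centres

Extend $f|_Q$ to a smooth compactly supported function. Write $\phi=|x|^3$ and $|\nabla|=(-\Delta)^{1/2}$. Away from the origin, $\hat\phi=18\pi|\xi|^{-5}$.

Consider the Hilbert space of distributions with $\|\nu\|_*^2=\int|\xi|^{-5}|\hat\nu|^2<\infty$. Let $P_A$ be the projection onto those supported in a closed square $A$. Let $\tau\asymp k^{-9/10}$ be a small power of two, and put

$$A=(1-2\tau)Q,\qquad \nu_f=|\nabla|^5f/(18\pi),\qquad \nu=P_A\nu_f.$$

Finiteness of the norm forces $\nu$ to annihilate affine functions. By orthogonality, $\phi*\nu-f$ is annihilated by every test function in $A$ that annihilates affine functions. Hence $u=\phi*\nu+\ell$ equals $f$ on $A$ for some affine $\ell$. Uniformly in $\tau$, the coefficients of $\ell$ are bounded and $|u(x)|\le C(1+|x|)$.

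We first gain half a derivative, by a translation argument in the manner of Savaré [14]. The function $t\mapsto\|P_{tQ}\nu_f\|_*^2=t^{-3}\|P_Q\nu_{f(t\cdot)}\|_*^2$ is locally Lipschitz. For small $v$, both $A$ and $A+v$ lie between the squares $(1-2\tau\pm|v|)Q$. Pythagoras' theorem gives $\|P_{A+v}\nu_f-\nu\|_*^2\le C|v|$. The translate of $\nu$ by $v$ is $P_{A+v}\nu_{f(\cdot-v)}$, which is within $C|v|$ of $P_{A+v}\nu_f$. Therefore

$$\int|e^{iv\cdot\xi}-1|^2|\xi|^{-5}|\hat\nu|^2\le C|v|.$$

With $D_vh=h(\cdot+v)-h$, it follows that

$$\|D_v^4u\|_2\le C|v|^3,\qquad \int_{|\xi|\le R}|\hat\nu|^2\le CR^4\quad(R\ge1).\tag{6}$$

Put $w=u-f$. If $x$ is within a small distance $R$ of $A$, then $w(x)=D_v^4w(x)$ for one of the vectors $v=(\pm R,\pm R)$. Thus $w$ has $L^2$ norm at most $CR^3$ on the $R$-neighbourhood of $A$. Linear growth extends this to all $R$.

Inside $A$, the difference $\nu-\nu_f$ is a constant multiple of $\int w(y)|x-y|^{-7}dy$. Young's inequality, applied to dyadic layers outside $A$, yields

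$$\|\nu\|_{L^2(\operatorname{dist}(x,A^c)\ge r)}\le C+C\sum_{i\ge0}(2^ir)^{3-5}\le Cr^{-2}.\tag{7}$$

Define a mollifier $\psi_\tau$ by $h-h*\psi_\tau=\int D^4_{\tau v}h\,\psi(v)\,dv$, where $\psi$ is a smooth probability density supported in $|v|<1/4$. Then $\tilde\nu=\nu*\psi_\tau$ is supported in $(1-\tau)Q$. Write $\rho=\operatorname{dist}(\cdot,\partial Q)$. From (6), (7) and the bound on $w$,

$$\|\phi*\tilde\nu+\ell-f\|_{L^2(Q)}\le C\tau^3,\qquad \|\tilde\nu\|_{L^2(\rho\ge r)}\le Cr^{-2}\quad(\tau\le r\le1).$$

We discretise as in [8]. For dyadic $r\in[\tau,1/2]$, tile the layer $r\le\rho\le2r$ of $Q$ by dyadic squares of side $h\asymp k^{-1/2}r^{4/9}$, with $h\le r$. There are at most $Ck\sum_r r^{1/9}\le Ck$ tiles.

On each tile, replace $y\mapsto\phi(x-y)$ by its tensor interpolant at $6\times6$ equispaced nodes. This turns $\phi*\tilde\nu+\ell$ into a network with $|\alpha|\le C\tau^{-2}$. By Taylor's theorem, the kernel error is at most $Ch^3(1+|x-y|/h)^{-3}$. Duality and the Hardy–Littlewood maximal theorem bound the resulting $L^2$ error by

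$$C\|h^5\tilde\nu\|_2\le Ck^{-5/2}\sum_r r^{20/9-2}\le Ck^{-5/2}.$$

Since $\tau^3\le Ck^{-5/2}$, rescaling $k$ proves the upper bound in Theorem 2(b). ∎

## Appendix B: Lower bounds

### B.1 Lifting to three dimensions

Write $X=(x,z)\in\mathbb R^3$ and identify the plane with $z=0$. Given a network with centre set $S\subset Q$, define

$$H(X)=9\sum_j\frac{a_j}{|X-\mu_j|},\qquad F(X)=\sum_{i\ge0}\frac{(-1)^iz^{2i}}{(2i)!}\Delta^{i+2}f(x),\qquad U=H-F.$$

The function $F$ is bounded and harmonic on $\mathcal O=\{\operatorname{dist}(X,Q)<r_0\}$ for some $r_0\le1$. All three functions are even in $z$. Since $\Delta^2|x|^3=9/|x|$, we have $U(\cdot,0)=\Delta^2(g-f)$.

**Lemma 1** *Suppose a sequence of such potentials $H$ converges locally uniformly on $\mathbb R^3\setminus Q$, and the limit equals $F$ on a nonempty open subset of $\mathcal O$. Then the limit and $F$ are both zero.*

**Proof.** The set $\mathcal O\setminus Q$ is connected, so the two functions glue to an entire harmonic function. The maximum principle, applied to the potentials outside a large ball, bounds it there by $C/|X|$. It is therefore zero. ∎

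### B.2 The exact order

Let $\mathcal B$ be a ball centred on the plane, with equatorial disc $\mathcal B^0$ and open upper half $\mathcal B^+$.

**Lemma 2** *Let $V_n$ be Coulomb potentials of at most $k_n\to\infty$ point charges in the plane. Suppose that $|V_n|\le Cz^{-5}$ and $V_n\to V$ locally uniformly on $\mathcal B^+$. Suppose also that $V_n=\Delta^2e_n+F_n$ as distributions on $\mathcal B^0$, where $k_n^{5/2}\|e_n\|_{L^2(\mathcal B^0)}\to0$ and the $F_n$ are harmonic, even in $z$, and converge uniformly on $\mathcal B$ to a bounded $F_\infty$. Then $V=F_\infty$ on $\mathcal B^+$.*

**Proof.** Extend $e_n$ by zero, and let $P_n$ be the Poisson integral of $\Delta^2e_n$. Then $|P_n|\le Cz^{-5}\|e_n\|_2$. The function $G_n=V_n-F_n-P_n$ has zero trace on $\mathcal B^0$, so its odd reflection is harmonic on $\mathcal B$.

For harmonic $h$ and any $p>0$, the value of $|h|^p$ at the centre of a ball is at most $C_p$ times its average over the ball [15]. Taking $p=1/10$ shows that the $G_n$ are locally bounded. A subsequence converges smoothly to an odd harmonic function $G$, equal to $V-F_\infty$ on $\mathcal B^+$.

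On $\mathcal B^0$, away from the charges, $\partial_zG_n=|\nabla|^5e_n$. Suppose $\partial_zG$ has a strict sign on a closed square in $\mathcal B^0$. Divide this square into $\asymp k_n$ equal squares, at least half of which have no charge in their interior. Let $\psi_n$ be the sum of copies of a fixed nonnegative bump, dilated to fit those squares. Then $\int\psi_n\ge c$ and $\||\nabla|^5\psi_n\|_2=\|\nabla^5\psi_n\|_2\le Ck_n^{5/2}$. Hence $\int\psi_n\partial_zG_n\to0$, a contradiction. So $G$ has zero Cauchy data and vanishes. ∎

Suppose the lower bound of Theorem 2(b) fails. As the infimum is nonincreasing in $k$, there are networks with at most $k_n\to\infty$ centres and $k_n^{5/2}\|g_n-f\|_{L^2(Q)}\to0$. We claim that the finite numbers

$$W_n=\sup\{\operatorname{dist}(X,Q)^5|H_n(X)|:0<\operatorname{dist}(X,Q)\le1\}$$

are bounded. Otherwise, pass to a subsequence with $W_n\to\infty$. Choose $X_n$ attaining at least half the supremum. Let $p_n$ be its nearest point in $Q$, at distance $r_n$, and put

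$$Q_n=\frac{Q-p_n}{r_n},\qquad V_n(Y)=\frac{r_n^5H_n(p_n+r_nY)}{W_n},\qquad e_n(y)=\frac{r_n(g_n-f)(p_n+r_ny)}{W_n}.$$

The definition of $W_n$ and the maximum principle give $|V_n|\le\max\{1,\operatorname{dist}(\cdot,Q_n)^{-5}\}$. Along a subsequence, the $Q_n$ contain a fixed unit square and converge locally to a closed set $Q_\infty$, and $V_n\to V$ locally uniformly outside $Q_\infty$. Moreover, $|V|\ge1/2$ at some point at distance one from $Q_\infty$.

Now $\|e_n\|_{L^2(Q_n)}=\|g_n-f\|_{L^2(Q)}/W_n$. Lemma 2 applies on a small fixed ball, with $F_n=r_n^5F(p_n+r_n\cdot)/W_n\to0$. It gives $V=0$ on an open set. By analyticity and evenness $V=0$ everywhere, a contradiction.

Thus $W_n$ is bounded, and a subsequence of $H_n$ converges outside $Q$. Lemmas 2 and 1 show that its limit is zero.

For a test function $\psi$, put $I_n(z)=\int H_n(x,z)\psi(x)\,dx$. Harmonicity gives $I_n^{(8)}=\int H_n\Delta^4\psi=O(z^{-5})$ on $(0,1]$. Taylor's formula at $z=1$ and dominated convergence give $I_n'(0+)\to0$. But $I_n'(0+)=-18\pi\sum_ja_j\psi(\mu_j)$. Therefore $g_n-\ell_n\to0$ as distributions, and $f=\lim\ell_n$ is affine on $Q$. This contradiction completes Theorem 2. ∎

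### B.3 Sampled values

Suppose Theorem 3 fails. Then there is a sequence of networks with $K\to\infty$ centres (some amplitudes may be zero), such that $|g-f|\le\eta$ on an $\eta$-dense set, where $\eta=O(K^{-B})$ for every $B$.

We use the following terms along this sequence.

- A quantity is *negligible* if it is $O(K^{-B})$ for every $B$.
- It is *tame* if its modulus is at most $e^{CK\log K}$.
- An estimate holds *away from* a set if, for each fixed $B$, it holds uniformly at distance at least $K^{-B}$ from that set. Constants may depend on $B$.

Put $n=K^2$, so that $2^{-n}$ times a tame quantity is negligible.

Let $J$ be a real square of side $\rho/2$ centred at $x$, and let $E\subset J$ be $c\rho/n^2$-dense in $J$, with $c$ small. For polynomials $p$ of degree at most $n$, Markov's inequality bounds each partial derivative of order $i$ on $J$ by $(4n^2/\rho)^i\sup_J|p|$. Consequently

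$$\sup_J|p|\le2\sup_E|p|,\tag{8}$$

and $|p|\le C\sup_E|p|$ on the complex ball of radius $\rho/n^2$ about $x$. If $h$ is holomorphic with $|h|\le M$ on the complex ball of radius $\rho$, applying this to its Taylor polynomial gives

$$|h|\le C\big(\sup_E|h|+2^{-n}M\big)\quad\text{on the complex ball of radius }\rho/n^2.\tag{9}$$

**Lemma 3** *Let $V=\sum_{j=1}^{K'}a'_j/|X-\mu'_j|$, with $K'\le K^6$ and the $\mu'_j$ in the plane. If $(1+|x|)^2\nabla_xV(x,0)$ is negligible away from the $\mu'_j$, then $V$ is negligible away from the plane.*

**Proof.** For a planar unit vector $\omega$, put $s_j=\omega\cdot\mu'_j$ and $R_\omega(\zeta)=\sum a'_j/(\zeta-s_j)$. Direct integration gives, for real $s\ne s_j$ and $z>0$,

$$\int_{\omega\cdot x=s}\partial_\omega V(x,0)=-2R_\omega(s),\qquad V(x,z)=\frac{i}{2\pi}\int_{|\omega|=1}R_\omega(\omega\cdot x+iz)\,d\omega.$$

So $R_\omega$ is negligible on the real line away from the $s_j$. It suffices to bound it at heights $z\ge K^{-B}$.

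Write $R_\omega=P/\prod(\zeta-s_j)$, and set

$$y=z/K',\qquad \tilde R=P\Big/\prod(\zeta-s_j+iy),\qquad A=\sup_{\mathbb R}|\tilde R|.$$

Then $|\tilde R|\le|R_\omega|$ on $\mathbb R$, and $|\tilde R|\le A$ above it. Below it, $|P/\prod(\zeta-s_j-iy)|\le A$, so $|\tilde R|\le3A$ down to depth $y/(2K')$. Cauchy's estimate gives $|\tilde R'|\le6K'A/y$ on $\mathbb R$.

Every real point is within $y/(12K')$ of a real point at distance at least $y/(24K'^2)$ from all the $s_j$. Hence $A$ is at most $A/2$ plus a negligible quantity. Finally, $|R_\omega(s+iz)|\le A(1+y/z)^{K'}\le eA$. ∎

**Step 1: growth without an amplitude bound.** Suppose $t_1,\dots,t_K$ satisfy $\operatorname{Re}t_j\ge K^{-B}$ and $|t_j|\le K^B$, and let $\beta\in[-2K,2K]$. The Hermite interpolant of $t^\beta$ at these nodes has degree below $K$ and tame coefficients. This follows from Newton's form, since a divided difference of order $i$ is bounded by the supremum of $|(t^\beta)^{(i)}|/i!$ on the convex hull of the nodes.

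For this step, move the origin to a point of $Q$ at distance at least $1/K$ from $S\cup\partial Q$. Let $T$ be the largest modulus of a Taylor coefficient of $g$ there, in $x,\bar x$, of order at most $4K$. By (5),

$$\Big|\sum_ja_j|\mu_j|^3\mu_j^{-p}\bar\mu_j^{-q}\Big|\le CK^5T\qquad(2\le p+q\le4K).$$

With $t=|\mu|^{-2}$ we have

$$\mu^p\bar\mu^q=|\mu|^3\bar\mu^{-p-1}\mu^{-q-1}\,t^{1/2-p-q}.$$

Replace the last factor by its interpolant at the nodes $|\mu_j|^{-2}$. This shows that the moments $\sum a_j\mu_j^p\bar\mu_j^q$ with $p+q\le2K$ are bounded by a tame multiple of $T$.

Next interpolate $t^{3/2}$ and $t^{-1/2}$ at the nodes $(X-\mu_j)\cdot(X-\mu_j)$. This expresses $g-\ell$ and $H$ through those moments. Consider a real point in a fixed bounded region, at distance at least $\rho\ge K^{-B}$ from $S$, with $\rho\le1$. On the complex ball of radius $\rho/2$ about it, the nodes have real part at least $\rho^2/4$. So $H$, and also $g-\ell$ if the point is planar, is bounded there by a tame multiple of $T$.

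Comparing Taylor coefficients at the origin gives the same bound for $\ell$. Since $g$ is bounded on the sample set, (9) and Cauchy's estimates give $T\le e^{CK\log K}(1+2^{-n}T)$. Hence $T$ is tame, and so are $g$ and $H$ on all these complex balls.

**Step 2: smallness at low heights.** For $x\in Q$, let $\rho(x)=\operatorname{dist}(x,S\cup\partial Q)$. Away from $S\cup\partial Q$, Step 1 and (9) show that $g-f$ is negligible on the complex ball of radius $c\rho(x)K^{-4}$ about $x$. Being even and harmonic, $U$ has the expansion $\sum_i(-1)^iz^{2i}\Delta^{i+2}(g-f)(x)/(2i)!$. Cauchy's estimates show that, for such $x$,

$$\nabla_xU(x,0)\ \text{ and }\ U(x,z),\quad|z|\le K^{-5}\rho(x),\quad\text{are negligible.}\tag{10}$$

**Step 3: passing over the centres.** Let $x_0\in Q$ and $t=\operatorname{dist}(x_0,\partial Q)$. We claim that, for each fixed $B$,

$$U(x_0,z)\text{ is negligible, uniformly for }K^{-B}\le z\le tK^{-12}.\tag{11}$$

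Put $w=tK^{-2}$. Choose $R\in[r_0t/4,r_0t/2]$ such that no centre is within $4w$ of the circle $|x-x_0|=R$. Let $H_1$ be the part of $H$ due to centres inside this circle, and let $U_2=U-H_1$.

Green's formula on the spheres of radii $R\pm2w$ represents $U_2$ inside, and $H_1$ outside, through the tame Cauchy data of $U$. Thus:

- $U_2$ and $\nabla U_2$ are tame on complex balls of radius $w$ about real points with $|X-x_0|\le R$.
- $(1+|x|)^2\nabla H_1$ is tame on complex balls of radius $w$ about planar points $x$ with $|x-x_0|\ge R$.

In the square of side $w/2$ about zero, consider the points $v$ with $\operatorname{dist}(x_0+v,S)\ge wK^{-5}$. By an area count they are $CwK^{-9/2}$-dense, so (8) applies. The theorems of Hahn–Banach and Carathéodory give at most $K^4$ such points $v_i$, and weights with $\sum|c_i|\le2$, for which $p(0)=\sum c_ip(v_i)$ whenever $\deg p\le n$. Define

$$\mathcal Th(x,z)=h(x,z)-\sum_ic_ih(x+v_i,z).$$

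If $h(\cdot,z)$ is holomorphic and bounded by $M$ on the complex ball of radius $w$ about $x$, then $|\mathcal Th(x,z)|\le3\cdot2^{-n}M$.

The potential $V=\mathcal TH_1$ has at most $K^6$ charges, at the inner centres and their translates by $-v_i$. We check the hypothesis of Lemma 3. For $|x-x_0|\ge R$ it follows from the bound on $H_1$. For $|x-x_0|\le R$, write $V=\mathcal TU-\mathcal TU_2$. When $x$ is away from the charges, $x$ and all the $x+v_i$ are away from $S\cup\partial Q$, so (10) and the bound on $U_2$ apply.

Lemma 3 now makes the first term negligible in

$$U(x_0,z)=V(x_0,z)+\mathcal TU_2(x_0,z)+\sum_ic_iU(x_0+v_i,z).$$

The second is negligible by the bound on $U_2$. So is the third, by (10), because $\rho(x_0+v_i)\ge tK^{-7}$. This proves (11).

**Step 4: passing around the edge.** We use two standard estimates for a harmonic function with $|h|\le M$ [16,17]. In both, $\varepsilon\le M$, and the constants $C$ and $\theta\in(0,1)$ are absolute.

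- If $|h|+r|\nabla h|\le\varepsilon$ on the flat face of a half-ball of radius $r$, then $|h|\le C\varepsilon^\theta M^{1-\theta}$ on the concentric half-ball of radius $r/2$.
- On a ball of radius $4r$, a bound $|h|\le\varepsilon$ within radius $r$ implies $|h|\le C\varepsilon^\theta M^{1-\theta}$ within radius $2r$.

Put $z_0=K^{-B_0}$ and $t_0=K^{13}z_0$, with $B_0$ to be fixed. By (11) and interior gradient estimates, $U$ and $\nabla U$ are negligible on the *lid* $\{(x,z_0):x\in Q,\ \operatorname{dist}(x,\partial Q)\ge t_0\}$. For $t_0\le t\le c$, define

$$Z_t=\{\operatorname{dist}(X,\partial Q)\le t\}\cup(Q\times[-z_0,z_0]),\qquad M(t)=1+\sup_{\mathcal O}|F|+\sup_{\mathbb R^3\setminus Z_t}|H|.$$

Step 1 and the maximum principle show that $M(t_0)$ is tame.

Half-balls of radius $t$ standing on the lid give $|U|\le CM(t)^{1-\theta}$ on

$$\Gamma_t=\{x\in Q,\ \operatorname{dist}(x,\partial Q)\ge3t,\ z_0\le z\le t/2\}.$$

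A point of $\partial Z_{4t}$ with $z\ge0$ either lies in $\Gamma_t$ or is at distance at least $t/2$ from $Q$. In the latter case, move it up to height $4t$, across to above a point of $Q$ at distance at least $4t$ from $\partial Q$, and down to height $t/4$. This path can be taken of length at most $Ct$, and it stays at distance at least $t/8$ from $Z_t$.

A bounded number of three-ball estimates along the path, followed by evenness and the maximum principle, gives

$$M(4t)\le CM(t)^{1-\theta'},$$

where $\theta'>0$ is absolute. Since $\log M(t_0)\le K^2$ for large $K$, after $i=\lceil2\log K/\theta'\rceil$ iterations we have $M(4^it_0)\le C$. Fix $B_0$ so large that $4^it_0\to0$.

A subsequence of the potentials $H$ now converges locally uniformly outside $Q$. On a half-ball of fixed radius standing on the middle of the lid, $U$ is bounded and has negligible Cauchy data. Hence the limit equals $F$ on an open set. Lemma 1 gives $F=0$, contrary to $\Delta^2f\not\equiv0$. This proves Theorem 3. ∎

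## Appendix C: The posterior distribution

The next lemma follows the prior mass and entropy method of [3]. It must accommodate an improper prior and exponentially large amplitudes.

**Lemma 4** *Let $\log^2N\le L\le N^{1/5}$. Suppose deterministic networks $g^*$ have at most $L/\log N$ centres and $|\alpha^*|\le N^C$. Suppose that, with probability tending to one, their centres lie in $\Omega$ and $N\mathcal R_N(g^*)\le L$. Then, a posteriori,*

$$k\le CL,\qquad|\alpha|^2\le CL\delta^2,\qquad\sigma_0/2\le\sigma\le2\sigma_0,\qquad N(\mathcal R_N+\bar{\mathcal R})\le CL\log N.\tag{12}$$

**Proof.** Statements about the data hold with probability tending to one. Put $s^2=|\mathbf n|^2/N$ and $p_*=(2\pi es^2)^{-N/2}$. Then $s\to\sigma_0$, and the true likelihood is at most $p_*$. Comparison with the untruncated Poisson–Gamma mixture gives $\Pi(k=j)\ge e^{-C(j+1)}$ for $j\le N-3$, and $\Pi(k>j)\le Ce^{-cj}$.

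*The evidence.* Restrict $\delta$ to $[N^C,2N^C]$ and $\sigma$ to within $1/N$ of $s$. Restrict the centres and coefficients to within $N^{-C'}$ of those of $g^*$, so that $|g-g^*|\le1/N$ on $Q$. Because $\delta$ has a polynomial tail, this set has prior mass at least $e^{-CL}$. On it, $|\mathbf y-\mathbf D\alpha|^2\le Ns^2+CL$. The evidence is therefore at least $p_*e^{-C_0L}$.

*The prior tails.* Let

$$A=\{k>ML\}\cup\{|\alpha|^2>4ML\sigma^2\delta^2\}\cup\{\delta>e^{N/2}\}.$$

Then $\Pi(A)\le Ce^{-cML}+Ce^{-cN}$. By (3), the expectation of $m_A/p_*$ on the event $c\le|\mathbf y|/\sqrt N\le C$ is at most $C\Pi(A)$. For a large fixed $M$, the posterior mass of $A$ thus tends to zero.

The region $\sigma>2\sigma_0$ contributes at most $p_*e^{-cN}$ to the evidence, since the likelihood is at most $(2\pi\sigma^2)^{-N/2}$. The remaining networks lie in the class $\mathcal F$ with at most $ML$ centres, all in $(1+2\iota)Q$, and $|\alpha|\le e^N$.

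*The entropy.* Newman constructed an even rational function of degree $O(n)$, with positive denominator, that is within $3e^{-\sqrt n}$ of $|t|$ on $[-1,1]$ [18]. Take $n=4N^2$ and rescale. At any point of $Q$, the value of $g\in\mathcal F$ is then within $1/N$ of a rational function of its $3k+3$ parameters, of degree at most $CN^3$.

Warren's theorem bounds the number of sign vectors of $m$ polynomials of degree $d$ in $l$ variables by $(Cdm)^l$ [19]. At any $2N$ points $x$, compare the rational functions with the levels $f(x)+i/N$, $|i|\le N^2$. It follows that the functions $g-f$, truncated at $\pm N$, have a uniform $C/N$-net on these points with $e^{CL\log N}$ elements.

A Gaussian union bound over this net gives, for all $g\in\mathcal F$,

$$|\mathbf y-\mathbf D\alpha|^2\ge Ns^2+\tfrac12N\mathcal R_N-CL\log N.$$

The truncation is harmless, because for $\mathcal R_N\ge16s^2$ the inequality follows from Cauchy–Schwarz.

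Consequently, within $\mathcal F$, the region $\sigma<\sigma_0/2$ contributes at most $p_*e^{-cN}$. For large $M'$, the region with $\sigma_0/2\le\sigma\le2\sigma_0$ and $N\mathcal R_N>M'L\log N$ contributes at most $Cp_*e^{-cM'L\log N}$. Both are small compared with the evidence.

Finally, consider any class of functions bounded by one. By [20, Theorem 11.2], the probability that some member's population $L^2$ norm exceeds twice its empirical norm by more than $\varepsilon$ is at most $3\mathcal Ce^{-N\varepsilon^2/288}$. Here $\mathcal C$ bounds the covering number at radius $\sqrt2\varepsilon/24$ on $2N$ points. Apply this to $\min\{|g-f|,1\}$, with $\varepsilon^2=CL\log N/N$. ∎

**Upper bounds and test error.** If $\iota>0$, then with probability tending to one $\Omega$ contains a fixed square disjoint from $Q$. Theorem 2(a) with $n\asymp\log N$, and Lemma 4 with $L=C\log^3N$, prove Theorem 1(a).

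If $\iota=0$, take $g^*$ from Theorem 2(b), with at most $N^{1/6}$ centres. These lie in $\Omega$ with probability tending to one. Since $\mathbb E\,N\mathcal R_N(g^*)\le CN^{1/6}$, Lemma 4 applies with $L=N^{1/6}\log N$. This gives the upper bounds in Theorem 1(b). As $\Omega\subset Q$, Theorem 2(b) also gives $\mathcal R\ge cL^{-5}$.

**The number of neurons.** Divide $Q$ into equal squares of side $\asymp N^{-1/4}$. With probability tending to one, each contains at least $cN^{1/2}$ inputs. Any network with $N\mathcal R_N\le N^{1/4}$ then satisfies $|g-f|\le CN^{-1/8}$ at some input in every square. By Theorem 3, there is $K\asymp N^{1/(8B)}$ such that

$$\text{every network centred in }Q\text{ with }N\mathcal R_N\le N^{1/4}\text{ has more than }K\text{ centres.}\tag{13}$$

This proves the lower bound on $k$ in Theorem 1(b). Together with Theorem 1(a), it also proves Corollary 1.

**The training error.** Let $\iota=0$, and fix parameters satisfying (12). We show that $p=\operatorname{tr}\mathbf S$ is at least $K/3$, using a known identity for determinantal sampling [21].

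Draw a subset $T$ of the columns of $\mathbf D$ with probability proportional to $\det(\delta^2\mathbf D_T'\mathbf D_T)$. Expanding $\det(\mathbf I+\delta^2\mathbf D\mathbf D'+\lambda vv')$ by the Cauchy–Binet formula gives

$$\mathbb E|T|=p,\qquad \mathbb E\operatorname{dist}(v,\operatorname{span}\mathbf D_T)^2=v'(\mathbf I+\delta^2\mathbf D\mathbf D')^{-1}v.$$

For $v=\mathbf D\alpha$, the last quantity is at most $|\alpha|^2/\delta^2\le CL$. By Markov's inequality, some $T$ has $|T|\le3p$ and squared distance at most $3CL$. Projecting onto these columns gives a network with at most $3p$ centres, all in $Q$, and $N\mathcal R_N\le CL\log N\le N^{1/4}$. Since (13) places no restriction on amplitudes, $p\ge K/3$.

Now condition on $(k,\mu,\delta,\sigma)$, which determine $p$. A $\mathcal N(0,\mathbf S)$ vector has squared norm with mean $p$ and variance at most $2p$. By (4) and the inequalities of Anderson and Chebyshev, the event $N\mathcal R_N\le\sigma^2p/2$ has conditional probability at most $8/p$.

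Hence the posterior probability that (12) holds and $N\mathcal R_N\le\sigma_0^2K/24$ is at most $24/K$. Theorem 1(b) follows for any positive $\gamma<1/(8B)$. ∎
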